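\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\def\RB{{\mathbb R}}
\def\EB{{\mathbb E}}
\def\PB{{\mathbb P}}
\def\OM{{\mathcal O}}
\def\bw{\mathrm{bw}}
\def\supp{\mathrm{supp}}

\begin{document}

\title{Random Sampling Based Regression without Convexity:
A Reduction to $3d$ Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Random Sampling Based Regression without Convexity}
\institute{}
\maketitle

\begin{abstract}
Fitting $d$ parameters to a sample of $c$ rows means solving a sum of $c$ equations in $\RB^d$.
If the model is nonlinear or the loss is nonconvex, there may be many solutions,
and each of them depends on the entire sample.
We prove that after the row weights are randomly perturbed by a relative amount $\sigma$,
the expected number of regular solutions in any region is at most $(c/\sigma)^{\OM(d)}$ times
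an average of measures that each depend on only $3d$ rows.
The equations can be arbitrary continuously differentiable maps.

This has two consequences.
First, if systems of $3d$ rows have at most $N$ regular solutions, then under uniform sampling,
with high probability, \emph{every} regular solution of the sampled problem solves the full problem exactly
after a row rescaling of mean square size $\OM((d\ln(c/\sigma)+\ln N)/c)$, for $\sigma\le c^{-1/2}$.
No coherence, convexity, moment or VC assumption is used, and the rate is optimal.
Second, the expected number of regular solutions of a perturbed sum of $n$ equations
is at most $\OM(n^2/\sigma)^d$ times the largest number for $2d$ of them, and $2d$ is optimal.
This gives polynomial smoothed bounds for the equilibria of point charges (Maxwell's problem)
and for the modes of Gaussian mixtures in fixed dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

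Most regression estimators are defined by an equation
\begin{equation}\label{eq:full}
\sum_{i=1}^n \psi_i(\beta)=0,\qquad \beta\in\Theta\subseteq\RB^d,
\end{equation}
in which the $i$-th row of the data contributes a map $\psi_i:\Theta\to\RB^d$.
In $\ell_2$ regression with a model $g$, the map $\psi_i$ is the gradient of $(y_i-g(x_i,\beta))^2$.
Robust losses, instrumental variables, saddle point problems and fixed point equations
give other choices, which need not be gradients.
When $n\gg d$, the cheapest way to shrink the problem is to keep a uniformly random set $S$ of $c$ rows and solve
\begin{equation}\label{eq:sampled}
\sum_{i\in S} w_i\,\psi_i(\beta)=0
\end{equation}
with weights $w_i$ equal or close to $1$.

For linear least squares, Wang \cite{wang} proved that $\OM(\mu d\ln d)$ uniformly sampled rows
give a constant factor approximation with constant probability, where $\mu$ is the coherence of the data matrix.
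A bound on the full residual has to depend on $\mu$, since the sample may miss a decisive row.
The proof also relies on a formula for the unique solution.
This leaves two questions about uniform sampling in general.
\begin{itemize}
\item {\bf Quality of the Solutions.}
What does a solution of (\ref{eq:sampled}) say about (\ref{eq:full}) when there is no coherence bound and no convexity?
We cannot control which solution a local method finds, so the answer should cover all of them.
\item {\bf Number of Solutions.}
How fast can the number of solutions grow with the number of rows?
Algebraic methods typically spend one auxiliary variable per row and give exponential bounds.
\end{itemize}

\subsection{Contributions}

We show that an inverse polynomial perturbation of the weights (Algorithm~\ref{alg})
reduces both questions to counting the solutions of systems with $\OM(d)$ rows.
The reduction is Theorem~\ref{thm:reduction}. It holds for every sample $S$, random or not.

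Theorem~\ref{thm:uniform} answers the first question.
If systems of $3d$ rows have at most $N$ regular solutions and $\sigma=1/c$, then
\[
c=\OM\big(\epsilon^{-1}(d\ln(d/\epsilon)+\ln N)\big)
\]
rows ensure that every regular solution of (\ref{eq:sampled}) has backward error at most $\epsilon$.
At these solutions, any prescribed bounded test loss is also nearly the same on the sample as on the full data,
however irregular that loss is.

Theorem~\ref{thm:count} answers the second question, with a polynomial bound on each moment of the number of solutions.
Corollary~\ref{cor} applies it to point charges and Gaussian mixtures.
These are smoothed bounds, and they do not settle the worst-case problems.

Theorem~\ref{thm:lower} shows that both answers fail without the perturbation,
and that the sampling rate and the subsystem size in the counting bound are optimal.

\begin{algorithm}[tb]
\caption{Uniform Sampling with Perturbed Weights.}\label{alg}
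\begin{algorithmic}[1]
\STATE {\bf Input:} maps $\psi_1,\dots,\psi_n$, a sample size $3d<c\le n$, and $\sigma\in(0,1/2]$.
\STATE Draw a uniformly random set $S\subseteq[n]$ of size $c$;
\STATE Draw $w_i$, $i\in S$, independently and uniformly from $[1-\sigma,1+\sigma]$;
\RETURN any regular solution of (\ref{eq:sampled}), chosen by any rule.
\end{algorithmic}
\end{algorithm}

\section{Preliminaries and Previous Work}

Throughout, $\Theta\subseteq\RB^d$ is open and every $\psi_i:\Theta\to\RB^d$ is $C^1$.
For a weight vector $w\in\RB^S$ we write $\Psi_w=\sum_{i\in S}w_i\psi_i$.
A solution of $\Psi_w(\beta)=z$ is {\it regular} if the Jacobian $\Psi_w'(\beta)$ is invertible.
Let $Z(w)$ be the set of regular solutions of $\Psi_w(\beta)=0$.
Under random weights, regularity is almost surely automatic wherever the vectors $\psi_i(\beta)$, $i\in S$,
span $\RB^d$ (Lemma~\ref{lem:rice}).

The complexity of small subsystems is measured by
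\begin{align*}
N_r&=\sup_{z\in\RB^d}\ \sup_{w\ge0,\ |\supp\, w|\le r}\#\{\text{regular solutions of }\Psi_w(\beta)=z\},\\
M_r&=\text{the same supremum without the restriction }w\ge0.
\end{align*}
For example, $N_r\le1$ if $\Theta$ is convex and the $\psi_i$ are monotone, since the solution set is then convex.
This covers convex losses and convex--concave saddle point problems.
Also $N_r\le 1$ if the maps $\beta\mapsto\beta-\psi_i(\beta)$ are contractions in a common norm.
For polynomial maps of degree at most $D$, B\'ezout's theorem gives $M_r\le D^d$.

For a compact interval $I$ and $w$ uniform on the cube $I^S$, the {\it solution measure} is
\[
\nu_{S,I}(E)=\EB\,|Z(w)\cap E|,\qquad E\subseteq\Theta\text{ Borel}.
\]
The count is measurable because the pairs $(w,\beta)$ with $\beta\in Z(w)$ form a countable union of $C^1$ graphs.
We write $\nu_S$ when $I=[1-\sigma,1+\sigma]$.
If there is always exactly one regular solution, $\nu_S$ is its distribution.

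The {\it backward error} of $\beta$ is
\[
\bw(\beta)=\min\Big\{\frac1n\sum_{i=1}^n(s_i-1)^2\ :\ s\in\RB^n,\ s\ge0,\ \sum_{i=1}^n s_i^2\,\psi_i(\beta)=0\Big\}.
\]
It is lower semicontinuous and takes values in $[0,1]$.
In $\ell_2$ regression, $\bw(\beta)\le\epsilon$ means that $\beta$ is an exact stationary point of
$\|{\bf D}({\bf y}-g({\bf X},\beta))\|_2^2$
for a diagonal matrix ${\bf D}$ with $\|{\bf D}-{\bf I}_n\|_F^2\le\epsilon n$.

The closest earlier work falls into five groups.
\begin{itemize}
\item {\bf Sampling for Linear Regression.}
Relative error bounds use leverage scores \cite{dmm} or coherence \cite{wang}.
Cohen et al.\ \cite{cohen} showed that reweighting a small set of rows makes any matrix incoherent.
We do not improve the residual bounds for the linear model.
\item {\bf Uniform Convergence.}
Stationary points of nonconvex empirical risks are controlled in \cite{foster,mei} under tail or Lipschitz assumptions.
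Another route is to bound a VC dimension \cite{km,lamli}.
For algebraic and Pfaffian classes this is done by counting the solutions of small systems \cite{km,warren},
and it needs no perturbation.
It does need the whole tested class to be simple.
Our hypothesis concerns only the equation being solved, and it can hold with $N_r=1$ when the VC dimension is unbounded.
\item {\bf Sample Compression.}
An output that is determined by a few sample points generalizes \cite{lw}.
This underlies constraint sampling for a fixed convex objective \cite{cc,clarkson}.
It does not apply directly when the objective is itself a sum over the sample \cite{chenluedtke}.
Theorem~\ref{thm:reduction} is a substitute for compression in that setting,
and we deduce Theorem~\ref{thm:uniform} from it by the usual compression argument.
\item {\bf Random Perturbations.}
Our model is that of smoothed analysis \cite{st}.
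A random linear term and a change of variables are used for convex losses in \cite{cms}.
Areces, Duchi and Sommers \cite{ads} combine such a term with the area formula
and an expansion of the Jacobian determinant to study sampled monotone operators.
We use the same two tools, but our determinant can change sign,
and we expand it inside the space of weights that keep a given point a solution.
\item {\bf Counting Real Solutions.}
Lemma~\ref{lem:rice} is a form of the Kac--Rice formula \cite{aw}.
B\"urgisser, Erg\"ur and Tonelli-Cueto \cite{bet} obtained a polynomial bound for
sparse polynomial systems with independent centered Gaussian coefficients
by passing to small sets of monomials.
Theorem~\ref{thm:count} allows arbitrary maps, one weight shared by all $d$ equations, and small noise.
For $n$ point charges \cite{efo,gns} and for mixtures of $n$ Gaussians \cite{aeh},
the general worst-case bounds known to us are at least exponential in $n$.
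\end{itemize}

\section{Main Results}

In Theorems~\ref{thm:reduction} and~\ref{thm:uniform} we assume $3d<c\le n$ and $N_{3d}\le N$, where $1\le N<\infty$.

\begin{theorem}[Reduction to $3d$ Rows]\label{thm:reduction}
There are Borel measures $\pi_T$ on $\Theta$, one for each $T\subseteq[n]$ of size $3d$ and each of mass at most $N$,
such that for every $S\subseteq[n]$ of size $c$, every $\sigma\in(0,1/2]$ and every Borel set $E$,
\[
\nu_S(E)\ \le\ \bigg(\frac{(13c)^7}{\sigma}\bigg)^{d}\,\binom{c}{3d}^{-1}\sum_{T\subseteq S,\ |T|=3d}\pi_T(E).
\]
\end{theorem}

The measure $\pi_T$ does not depend on the rest of $S$.
This is what gives the following error bounds.

\begin{theorem}[Uniform Sampling]\label{thm:uniform}
Fix $\delta\in(0,1)$ and any Borel functions $\ell_1,\dots,\ell_n:\Theta\to[0,1]$, and let
\[
\Delta=\frac2c\Big(7d\ln(40c)+d\ln\frac1\sigma+\ln\frac{3N}{\delta}\Big).
\]
Draw $S$ and $w$ by Algorithm~\ref{alg}.
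With probability at least $1-\delta$, every $\beta\in Z(w)$ satisfies
\begin{gather}
\bw(\beta)\ \le\ \sigma^2+\Delta,\label{eq:bw}\\
\bigg|\Big(\frac1c\sum_{i\in S}\ell_i(\beta)\Big)^{1/2}-\Big(\frac1n\sum_{i=1}^n\ell_i(\beta)\Big)^{1/2}\bigg|\ \le\ \sqrt\Delta.\label{eq:test}
\end{gather}
\end{theorem}

Coherence enters only if we want relative error.
Let $f_i\ge0$ be continuous losses with full mean $F$ and sample mean $F_S$, and suppose that $f_i\le\kappa F$ for all $i$.
For the linear model, $\kappa$ can be taken to be $n$ times the largest leverage score of $[{\bf X},{\bf y}]$.
Choosing $\ell_i=f_i/(\kappa F)$ in (\ref{eq:test}) gives
$|\sqrt{F_S}-\sqrt F|\le\sqrt{\kappa\Delta F}$ at every regular solution.

For counting solutions, $2d$ rows suffice if weights of both signs are allowed.

\begin{theorem}[Number of Solutions]\label{thm:count}
Let $w_1,\dots,w_n$ be independent and uniform on $[1-\sigma,1+\sigma]$, where $\sigma\in(0,1/2]$.
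For every integer $k\ge1$,
\[
\big(\EB\,|Z(w)|^k\big)^{1/k}\ \le\ \Big(\frac{3200\,n^2}{\sigma}\Big)^{d}\,M_{2dk}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $w$ be as in Theorem~\ref{thm:count}.
\begin{enumerate}
\item[(a)] For any points $x_i\in\RB^3$ and charges $q_i\in\RB$, the potential $\sum_{i=1}^n w_iq_i/\|\beta-x_i\|_2$
has $\OM(n^6\sigma^{-3})$ nondegenerate critical points in expectation. The constant is absolute.
\item[(b)] For any polynomials $p_i$ of degree at most two on $\RB^d$ and any $q_i\in\RB$, the function $\sum_{i=1}^n w_iq_ie^{p_i(\beta)}$
has at most $2^{\OM(d^2)}n^{2d}\sigma^{-d}$ nondegenerate critical points in expectation.
\end{enumerate}
\end{corollary}

Part (b) covers Gaussian mixtures with arbitrary means and covariances.
It also covers robust regression with the loss $1-\exp(-(y_i-x_i^T\beta)^2)$.
Only the weights are perturbed; positions, means and covariances remain arbitrary.

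\begin{theorem}[Lower Bounds]\label{thm:lower}
In (a) and (b), let $c>3d$ and $n=2c$.
\begin{enumerate}
\item[(a)] For $d\ge2$ and $0\le\sigma\le1/32$, there are smooth maps with $N_r=1$ for all $r\ge1$
for which the output of Algorithm~\ref{alg} satisfies
\[
\EB\,\bw(\beta)\ \ge\ \min\Big\{\frac14,\ \frac{d\ln(1/\sigma)}{48c}\Big\}.
\]
For $\sigma=0$, which is plain uniform sampling, the right side is $1/4$.
\item[(b)] For $d=1$ and $1\le K\le n$, there are smooth maps with $N_r\le2^K$ for all $r$ and
$\EB\max_{\beta\in Z(w)}\bw(\beta)\ge K/(4c)$.
\item[(c)] For $n=2d$ and $\sigma=0.1$, the ratio $\EB|Z(w)|/M_{2d-1}$ can be arbitrarily large.
\item[(d)] For $d=1$, $n=3$ and $\sigma=0$, the count $|Z(w)|$ can be arbitrarily large while $M_2\le2$.
\end{enumerate}
\end{theorem}

When $\sigma\le c^{-1/2}$ and $\delta$ is constant, the bound (\ref{eq:bw}) is $\OM((d\ln(1/\sigma)+\ln N)/c)$.
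By (a) and (b), neither term can be improved by more than a constant factor.

\section{Proof}

Section~\ref{sec:lemmas} contains four lemmas, of which Lemma~\ref{lem:key} is the main step.
Sections~\ref{sec:p1} to~\ref{sec:p4} derive the theorems in order.

\subsection{Key Lemmas}\label{sec:lemmas}

For an index set $B$, let $G_B(\beta)$ be the matrix with columns $\psi_i(\beta)$, $i\in B$.
Suppose that $B\subseteq S$, $|B|=d$ and $\det G_B(\beta)\ne0$, and put $R=S\setminus B$.
The weights $w\in\RB^S$ with $\Psi_w(\beta)=0$ are exactly the vectors $L_\beta u$, $u\in\RB^R$, defined by
\[
(L_\beta u)_R=u,\qquad (L_\beta u)_B=-G_B(\beta)^{-1}G_R(\beta)\,u .
\]
The Jacobian determinant at these weights is
\[
P_\beta(u)=\det\Big(\sum_{i\in S}(L_\beta u)_i\,\psi_i'(\beta)\Big),
\]
a homogeneous polynomial of degree $d$ in $u$ (possibly zero).
If $S$ is replaced by a set $T$ with $B\subseteq T\subseteq S$,
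then $L_\beta$ and $P_\beta$ are replaced by their restrictions to the vectors supported on $T\setminus B$.
An integral over $\RB^\emptyset$ means the value of the integrand.

\begin{lemma}[Density of Solutions]\label{lem:rice}
On the open set $\Theta_B=\{\beta:\det G_B(\beta)\ne0\}$, the measure $\nu_{S,I}$ has the Lebesgue density
$\rho_{S,I}(\beta)/|\det G_B(\beta)|$, where
\[
\rho_{S,I}(\beta)=|I|^{-|S|}\int_{\RB^R}|P_\beta(u)|\;{\bf 1}\{L_\beta u\in I^S\}\,du .
\]
Almost surely, all solutions in $\Theta_B$ are regular.
\end{lemma}

\begin{proof}
Fix $w_R=u$ and define the $C^1$ map $\Phi(\beta)=(L_\beta u)_B$ on $\Theta_B$.
Then $\Psi_w(\beta)=0$ if and only if $\Phi(\beta)=w_B$.
Differentiating $G_B\Phi+G_Ru=0$ gives
\[
G_B\Phi'=-\sum_{i\in S}(L_\beta u)_i\,\psi_i',\qquad\text{so}\qquad
|\det\Phi'(\beta)|=\frac{|P_\beta(u)|}{|\det G_B(\beta)|}.
\]
In particular, a solution is regular if and only if $\det\Phi'(\beta)\neq0$.
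The area formula \cite{eg} states that
$\int\chi\,|\det\Phi'|\,d\beta=\int\sum_{\beta\in\Phi^{-1}(y)}\chi(\beta)\,dy$ for Borel $\chi\ge0$.
Taking $\chi={\bf 1}\{\det\Phi'=0\}$ proves the last assertion.
For the density, take $\chi={\bf 1}\{\beta\in E,\ \Phi(\beta)\in I^B\}$,
integrate over $u\in I^R$, and divide by $|I|^{|S|}$. \qed
\end{proof}

\begin{lemma}[Coefficients of a Polynomial]\label{lem:coef}
Let $P(x)=\sum_\alpha a_\alpha x^\alpha$ have degree at most $d$ in $k\ge0$ variables, and let $0<h\le1$.
Then, for every $\alpha$,
\[
|a_\alpha|\ \le\ 18^d\,(2/h)^{k+d}\int_{[0,h]^k}|P(x)|\,dx .
\]
\end{lemma}

\begin{proof}
First let $h=1$. The shifted Legendre polynomials
$Q_j(t)=\sum_{l=0}^j(-1)^{j+l}\binom jl\binom{j+l}{l}t^l$
are orthogonal on $[0,1]$, are bounded there by $1$, and have $\int_0^1Q_j^2=1/(2j+1)\ge3^{-j}$.
Their coefficients are at most $\binom jl2^{j+l}\le6^j$ in absolute value.
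Expand $P$ in the products $\prod_iQ_{\gamma_i}(x_i)$ with $|\gamma|\le d$.
There are $\binom{k+d}{d}\le2^{k+d}$ products.
By orthogonality, each occurs with a coefficient at most $3^d\int|P|$ in absolute value.
Hence $|a_\alpha|\le2^{k+d}\,3^d\,6^d\int|P|$.
For general $h$, apply this to $P(hx)$ and use $h^{|\alpha|}\ge h^d$. \qed
\end{proof}

The next lemma selects $d$ rows as a basis, $d$ rows that carry a large monomial of $P_\beta$,
and $d$ more rows that keep the weights nonnegative.

\begin{lemma}[Comparison with Small Subsystems]\label{lem:key}
Let $|S|=m>d$ and $\sigma\in(0,1/2]$, and suppose that $G_S(\beta)$ has rank $d$ for all $\beta\in\Theta$.
Then, as measures,
\begin{align}
\nu_S&\le\Big(\frac{432\,d^2}{\sigma}\Big)^d\sum_{T\subseteq S,\ |T|\le2d}\nu_{T,[-1,1]},\label{eq:signed}\\
\nu_S&\le\Big(\frac{(48d)^3m^4}{\sigma}\Big)^d\sum_{T\subseteq S,\ |T|\le3d}\nu_{T,[0,2m]}.\label{eq:positive}
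\end{align}
\end{lemma}

\begin{proof}
Partition $\Theta$ into Borel sets according to which $d$-subset $B\subseteq S$ maximizes $|\det G_B(\beta)|$,
breaking ties in a fixed order.
On the part belonging to $B$, Lemma~\ref{lem:rice} applies to $S$ and to every $T\supseteq B$,
with the same denominator $|\det G_B|$.
It therefore suffices to compare the functions $\rho$ at a fixed point $\beta$ of this part.
We omit $\beta$ from the notation.

By Cramer's rule and the choice of $B$, all entries of $G_B^{-1}G_R$ lie in $[-1,1]$. Thus
\begin{equation}\label{eq:cramer}
\|(Lx)_B\|_\infty\le\|x\|_1\qquad\text{for all }x\in\RB^R .
\end{equation}
Let $I=[1-\sigma,1+\sigma]$.
If no $u$ has $Lu\in I^S$, then $\rho_{S,I}=0$ and there is nothing to prove.
Otherwise let $u^*$ maximize $|P|$ on the compact set of such $u$.
This set lies in $I^R$, which has volume $(2\sigma)^{m-d}$, so
\begin{equation}\label{eq:upper}
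\rho_{S,I}\le(2\sigma)^{-d}\,|P(u^*)| .
\end{equation}

{\it Proof of (\ref{eq:signed}).}
Write $P(u)=\sum_{|\alpha|=d}a_\alpha u^\alpha$, so that $|P(u^*)|\le(3/2)^d\sum_\alpha|a_\alpha|$.
For each $\alpha$ let $U=\supp\,\alpha$ and $T=B\cup U$. Then $|U|\le d$ and $|T|\le2d$.
By (\ref{eq:cramer}), $L$ maps the cube $[0,1/d]^U$ into $[-1,1]^T$.
The restriction of $P$ to $\RB^U$ contains the term $a_\alpha u^\alpha$, so Lemma~\ref{lem:coef} gives
\[
|a_\alpha|\le18^d(2d)^{2d}\int_{[0,1/d]^U}|P|\ \le\ 18^d(2d)^{2d}\,2^{2d}\rho_{T,[-1,1]}=(288d^2)^d\rho_{T,[-1,1]} .
\]
At most $2^d$ exponents of degree $d$ have a given support.
Summing over $\alpha$ and using (\ref{eq:upper}) proves (\ref{eq:signed}),
since $\frac12\cdot\frac32\cdot2\cdot288=432$.

{\it Proof of (\ref{eq:positive}).}
Let $v$ be a basic optimal solution of the linear program
\[
\min\big\{\|v\|_1\ :\ v\in\RB^R,\ v\ge0,\ G_Rv=G_Ru^*\big\},
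\]
for which $u^*$ is feasible. Then
\[
|\supp\,v|\le d,\qquad\|v\|_1\le\|u^*\|_1\le\tfrac32(m-d),\qquad(Lv)_B=(Lu^*)_B\in[\tfrac12,\tfrac32]^B .
\]
Expand $P(v+x)=\sum_{|\gamma|\le d}b_\gamma x^\gamma$, and let $\alpha$ maximize $|b_\alpha|$.
Evaluating at $x=u^*-v$ gives
\begin{equation}\label{eq:taylor}
|P(u^*)|\le|b_\alpha|\,\big(1+\|u^*-v\|_1\big)^d\le(3m)^d\,|b_\alpha| .
\end{equation}
Let $U=\supp\,v\cup\supp\,\alpha$ and $T=B\cup U$. Then $|U|\le2d$ and $|T|\le3d$.
Put $h=1/(4d)$ and take $x\in[0,h]^U$, so that $\|x\|_1\le1/2$.
By (\ref{eq:cramer}), the coordinates of $L(v+x)$ in $B$ lie in $[0,2]$.
Its coordinates in $U$ lie in $[0,2m]$, and the others vanish.
Hence $L(v+x)\in[0,2m]^T$, and Lemma~\ref{lem:coef} gives
\[
|b_\alpha|\le18^d(8d)^{3d}\int_{[0,h]^U}|P(v+x)|\,dx\ \le\ 18^d(8d)^{3d}(2m)^{3d}\rho_{T,[0,2m]} .
\]
Together with (\ref{eq:upper}) and (\ref{eq:taylor}) this proves (\ref{eq:positive}),
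since $\frac12\cdot3\cdot18\cdot16^3=48^3$. \qed
\end{proof}

\begin{lemma}[Tail Bound with Prescribed Rows]\label{lem:tail}
Fix $T\subseteq[n]$ of size $k<c$, and let $S$ be uniform among the $c$-subsets of $[n]$ that contain $T$.
Suppose that $\phi_i\in[0,e]$ and $\frac1n\sum_{i=1}^n\phi_i\le e^{-\Delta/2}$, where $0\le\Delta\le1$. Then
\[
\PB\Big\{\prod_{i\in S}\phi_i\ge1\Big\}\le e^{5k/2-c\Delta/2}.
\]
\end{lemma}

\begin{proof}
By Maclaurin's inequality, the expected product over $S\setminus T$ is at most
\[
\Big(\frac1{n-k}\sum_{i\notin T}\phi_i\Big)^{c-k}\le\Big(1+\frac k{n-k}\Big)^{c-k}e^{-(c-k)\Delta/2}\le e^{3k/2-c\Delta/2}.
\]
The product over $T$ is at most $e^k$. Now apply Markov's inequality. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}\label{sec:p1}

\begin{proof}
We first remove the rank hypothesis of Lemma~\ref{lem:key}.
For $\tau>0$, add a set $A$ of $2d$ new indices whose maps are the constants $\pm\tau e_1,\dots,\pm\tau e_d$.
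Denote the solution measures of the enlarged family by $\nu^\tau$.
The weighted sum over $S\cup A$ is $\Psi_w+\tau\xi$, where the random vector $\xi$ does not depend on $\tau$.
By the inverse function theorem, any finitely many points of $Z(w)$ are limits, as $\tau\to0$,
of distinct regular zeros of $\Psi_w+\tau\xi$.
Fatou's lemma therefore gives, along any sequence $\tau\to0$,
\begin{equation}\label{eq:fatou}
\int\chi\,d\nu_S\le\liminf_{\tau\to0}\int\chi\,d\nu^\tau_{S\cup A}\qquad\text{for all continuous }\chi\ge0 .
\end{equation}

Put $m=c+2d\le2c$. For each $T\subseteq[n]$ of size $3d$, define
\[
\pi_T^\tau=2^{-5d}\sum_{T'\subseteq T\cup A,\ |T'|\le3d}\nu^\tau_{T',[0,2m]} .
\]
The system on $T'$ has at most $3d$ original maps, with nonnegative weights,
and its constant maps only contribute a right-hand side $z$.
So each of the at most $2^{5d}$ summands has mass at most $N$, and so does $\pi^\tau_T$.
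There are finitely many sets $T$.
We can thus choose one sequence $\tau\to0$ along which every $\pi^\tau_T$ converges vaguely
to a measure $\pi_T$ of mass at most $N$.
None of these choices involves $S$ or $\sigma$.

The matrix $G_{S\cup A}$ has rank $d$ everywhere.
Every subset of $S\cup A$ of size at most $3d$ lies in $T\cup A$ for some $3d$-subset $T$ of $S$.
Hence (\ref{eq:positive}) gives
\[
\nu^\tau_{S\cup A}\le\Big(\frac{32\,(48d)^3(2c)^4}{\sigma}\Big)^d\sum_{T\subseteq S,\ |T|=3d}\pi^\tau_T .
\]
Integrate a compactly supported continuous $\chi\ge0$ and let $\tau\to0$.
By (\ref{eq:fatou}), the same inequality holds for $\nu_S$ and the $\pi_T$ when tested against $\chi$.
It then holds on open sets, and by outer regularity on all Borel sets.
Finally, $\binom c{3d}\le(c/d)^{3d}$ and $32\cdot48^3\cdot16\le13^7$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{sec:p2}

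\begin{proof}
Both bounds are trivial if $\Delta\ge1$, so assume $\Delta<1$.
Let $E_S$ be the Borel set of points $\beta$ that violate (\ref{eq:bw}) or (\ref{eq:test})
and solve (\ref{eq:sampled}) for some $w\in[1-\sigma,1+\sigma]^S$.
We claim that for every fixed $\beta$ and every $T$ of size $3d$,
\begin{equation}\label{eq:fixed}
\PB\{\beta\in E_S\mid S\supseteq T\}\le3\,e^{15d/2-c\Delta/2}.
\end{equation}
To see that this suffices, put $\Lambda=((13c)^7/\sigma)^d$ and let $T$ be a uniform $3d$-subset of $S$.
Given $T$, the set $S$ is uniform among the $c$-subsets containing $T$.
By Theorem~\ref{thm:reduction}, the failure probability is at most
\[
\EB\,\nu_S(E_S)\le\Lambda\,\EB\,\pi_T(E_S)=\Lambda\,\EB\!\int\PB\{\beta\in E_S\mid T\}\,d\pi_T(\beta)
\le3N\Lambda\,e^{15d/2-c\Delta/2}.
\]
This is at most $\delta$, because $13\,e^{15/14}<40$.

We prove (\ref{eq:fixed}) by three applications of Lemma~\ref{lem:tail}.

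{\it Backward error.}
Suppose that $\bw(\beta)>\sigma^2+\Delta$. Define
\[
H(a)=\inf_{s\ge0}\{(s-1)^2+as^2\},
\]
which equals $a/(1+a)$ for $a>-1$ and $-\infty$ otherwise.
The function $\frac1n\sum_i(\sqrt{u_i}-1)^2$ on $u\ge0$ is convex and has compact sublevel sets.
Its minimum subject to $\frac1n\sum_iu_i\psi_i(\beta)=z$ is therefore a proper, convex, lower semicontinuous function of $z$.
This function equals its biconjugate, and at $z=0$ we get
\[
\bw(\beta)=\sup_{\lambda\in\RB^d}\frac1n\sum_{i=1}^nH\big(\lambda^T\psi_i(\beta)\big).
\]
Choose $\lambda$ such that the numbers $a_i=\lambda^T\psi_i(\beta)$ satisfy $\frac1n\sum_iH(a_i)>\sigma^2+\Delta$.
In particular, all $a_i>-1$.

For $|t-1|\le\sigma\le1/2$, the Cauchy--Schwarz inequality gives
\[
(s-1)^2\le\frac2t(s-\sqrt t)^2+\frac2{2-t}(\sqrt t-1)^2\le\frac2t(s-\sqrt t)^2+\sigma^2,
\]
where the last step uses $(2-t)(1+\sqrt t)^2\ge2$.
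Rescaling $s$ in the definition of $H$, we obtain
\[
2H(ta/2)=\inf_{s\ge0}\Big\{\frac2t(s-\sqrt t)^2+as^2\Big\}\ge H(a)-\sigma^2 .
\]
Put $\phi_i=\max_{|t-1|\le\sigma}e^{-ta_i/2}$, which is at most $e^{3/4}$.
Since $e^{-x}\le1/(1+x)=1-H(x)$ for $x>-1$, we have $\phi_i\le1-(H(a_i)-\sigma^2)/2$.
Thus $\frac1n\sum_i\phi_i\le1-\Delta/2\le e^{-\Delta/2}$.
If $\beta$ solves (\ref{eq:sampled}), then $\sum_{i\in S}w_ia_i=0$, and hence $\prod_{i\in S}\phi_i\ge1$.
So Lemma~\ref{lem:tail} applies.

{\it Test loss.}
Let $\bar\ell$ and $\ell_S$ be the full mean and the sample mean of the $\ell_i(\beta)$, and put $x=\sqrt\Delta$.
We use $\phi_i=\exp(\theta(\ell_i(\beta)-a))$. By convexity,
\[
\ln\Big(\frac1n\sum_i\phi_i\Big)\le\bar\ell\,(e^\theta-1)-\theta a .
\]
For the event $\ell_S\ge a$ with $a=(\sqrt{\bar\ell}+x)^2$, take $\theta=x/(\sqrt{\bar\ell}+x)\in(0,1]$.
Using $e^\theta-1\le\theta+\theta^2$, the right side is at most
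\[
-x^2(2-\theta)+x^2(1-\theta)^2\le-x^2.
\]
A downward violation of (\ref{eq:test}) requires $x<\sqrt{\bar\ell}$ and $\ell_S\le a$ with $a=(\sqrt{\bar\ell}-x)^2$.
Here take $\theta=-x/\sqrt{\bar\ell}\in(-1,0)$.
Using $e^\theta-1\le\theta+\theta^2/2$, the right side is at most
\[
-x^2(2+\theta)+x^2/2\le-x^2/2.
\]
In both cases $\phi_i\le e$, and the event implies $\prod_{i\in S}\phi_i\ge1$.
Adding the three bounds from Lemma~\ref{lem:tail}, with $k=3d$, proves (\ref{eq:fixed}). \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count} and Corollary~\ref{cor}}\label{sec:p3}

\begin{proof}[of Theorem~\ref{thm:count}]
First let $k=1$.
If $n\le2d$, then $|Z(w)|\le M_{2d}$ always.
Otherwise add the constant maps of Section~\ref{sec:p1}, so that $m=n+2d\le2n$.
The sum in (\ref{eq:signed}) has at most $(em/2d)^{2d}\le(en/d)^{2d}$ terms, each of mass at most $M_{2d}$.
By (\ref{eq:fatou}) with $S=[n]$ and $\chi=1$,
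\[
\EB|Z(w)|\le(432\,e^2n^2/\sigma)^dM_{2d}\le(3200\,n^2/\sigma)^dM_{2d}.
\]
For general $k$, apply this bound in dimension $dk$ to the maps
\[
(\beta^1,\dots,\beta^k)\mapsto\big(\psi_i(\beta^1),\dots,\psi_i(\beta^k)\big)\quad\text{on }\Theta^k .
\]
Their Jacobians are block diagonal, so the regular zeros of their weighted sum form the set $Z(w)^k$.
For the same reason, a system of $2dk$ of them has at most $M_{2dk}^k$ regular solutions for any right-hand side. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
(a) Take $\psi_i(\beta)=q_i(\beta-x_i)/\|\beta-x_i\|_2^3$ on $\RB^3\setminus\{x_1,\dots,x_n\}$.
For a system of $r$ charges, introduce the variables $t_i=1/\|\beta-x_i\|_2$. The equations become
\[
t_i^2\,\|\beta-x_i\|_2^2=1,\qquad\sum_iw_iq_i\,t_i^3\,(\beta-x_i)=z .
\]
These are $r+3$ polynomial equations of degree at most $4$ in $r+3$ unknowns.
The $i$-th auxiliary equation has nonzero derivative in $t_i$, so regular solutions remain regular.
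B\'ezout's theorem gives $M_r\le4^{r+3}$. Now apply Theorem~\ref{thm:count} with $d=3$ and $k=1$.

(b) We use Khovanskii's theorem \cite{khov} in the form given in \cite{gv}.
A system of $d$ Pfaffian equations on $\RB^d$ of degree at most $b$,
with a common chain of length $r$ and degree $a$, has at most
\[
2^{r(r-1)/2}\,b^d\,\big(\min\{d,r\}\,a+db-d+1\big)^r
\]
regular solutions.
Take $\psi_i=q_ie^{p_i}\nabla p_i$.
Any $r$ of the functions $e^{p_i}$ form a chain with $a=2$, and the equations $\Psi_w=z$ have $b=2$.
Thus $M_{2d}\le2^{2d^2}(3d+1)^{2d}$, and Theorem~\ref{thm:count} applies. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:p4}

\begin{proof}
(a) Let $K=\min\{\lfloor\log_2(1/\sigma)\rfloor-4,\ \lfloor n/(d-1)\rfloor\}$, so that $K\ge1$.
For $j\in[K]$, choose a smooth function $\eta_j:\RB\to\RB$ as follows.
Within distance $2^{-K-2}$ of each number $\sum_{l\in J}2^{-l}$, $J\subseteq[K]$,
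it equals $0$ if $j\in J$ and $1$ otherwise.
This is possible because these numbers are at least $2^{-K}$ apart.
Label $(d-1)K$ of the rows by the pairs $(k,j)\in[d-1]\times[K]$, and set
\[
\psi_{(k,j)}(\beta)=\beta-2^{-j}e_k-\eta_j(c\beta_k)\,e_d\qquad\text{on }\Theta=\RB^d.
\]
The other rows have $\psi_i(\beta)=\beta$.
Every system with nonzero, nonnegative weights is triangular.
It has exactly one solution for each right-hand side, and this solution is regular. So $N_r=1$.

Let $\beta$ solve (\ref{eq:sampled}), let $J_k=\{j:(k,j)\in S\}$, and let $\bar w$ be the mean sampled weight.
Then $c\beta_k=\sum_{j\in J_k}2^{-j}w_{(k,j)}/\bar w$ for $k<d$.
Since $|w_i/\bar w-1|\le4\sigma\le2^{-K-2}$, the value $\eta_j(c\beta_k)$ is $0$ if $(k,j)\in S$ and $1$ otherwise.
Hence $\beta_d=0$.
The last coordinate of $\sum_is_i^2\psi_i(\beta)=0$ now forces $s_i=0$ for every labelled row outside $S$.
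Each row is missed with probability $1/2$, so $\EB\,\bw(\beta)\ge(d-1)K/(4c)$.
To conclude, use $d-1\ge d/2$, the bound $(d-1)\lfloor n/(d-1)\rfloor\ge c$,
and $\lfloor x\rfloor-4\ge x/6$ for $x\ge5$.

(b) Let $\Theta$ be a union of disjoint intervals $(t_J-1,t_J+1)$, one for each $J\subseteq[K]$.
On the interval of $J$, set $\psi_i(\beta)=\beta-t_J-{\bf 1}\{i\in J\}$.
Each interval contains at most one regular solution, so $N_r\le2^K$.
For $J=[K]\setminus S$ we have $t_J\in Z(w)$ and $\bw(t_J)\ge|J|/n$.
Finally, $\EB|J|=K/2$.

(c) On $\Theta=(0,2\pi K)^d$, take the $2d$ maps
\[
e^{\beta_j}e_j\qquad\text{and}\qquad-e^{\beta_j}(1+0.6\sin\beta_j)\,e_j,\qquad j\in[d].
\]
The coordinates decouple.
For $\sigma=0.1$, the $j$-th equation sets $\sin\beta_j$ equal to a number in $(-1,1)$ that is almost surely nonzero.
So $|Z(w)|=(2K)^d$ almost surely.
For arbitrary weights and right-hand side, Rolle's theorem allows at most $2K+1$ regular solutions in each coordinate.
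A coordinate that lacks one of its two maps has at most one, because both maps are strictly monotone in $\beta_j$.
Hence $M_{2d-1}\le(2K+1)^{d-1}$. Now let $K\to\infty$.

(d) On $\Theta=(0,1)$, take $\psi_1=\beta$, $\psi_2=\beta^2$ and
$\psi_3=-\beta-\beta^2+\sin(K\beta)/(4K^2)$, with $K\ge1$.
The last term has first and second derivatives at most $1/4$ in absolute value.
So the second derivative of $a\psi_1+\psi_3$ never vanishes.
For $a\psi_2+\psi_3$, the first derivative never vanishes if $|a-1|\le1/4$, and the second never vanishes otherwise.
Combinations of $\psi_1$ and $\psi_2$ are polynomials of degree at most two.
Thus $M_2\le2$.
However, $\psi_1+\psi_2+\psi_3$ has $\lceil K/\pi\rceil-1$ regular zeros. \qed
\end{proof}

\end{document}
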